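# Uniformly consistent affine-invariant nearest-neighbor classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-based neighbors were introduced to obtain affine-invariant classifiers that adapt to the geometry of the data. We ask whether such adaptation can be complete, in the sense that the rate of convergence no longer depends on the distribution of the covariates. We show that symmetrization rules this out. For a fixed decision boundary made of two hyperplanes, there are bounded densities under which all symmetrized depth classifiers converge arbitrarily slowly, whatever the depth function. Affine-invariance, however, is no obstacle. We construct an affine-invariant nearest-neighbor classifier that satisfies Stone's condition with constant one and is universally consistent. Under every distribution, its excess risk is at most $k^{-1/2}+C_dV(k/n)^{1/d}$, where $V$ is an affine-invariant total variation of the regression function. The resulting rate is minimax optimal. Finally, we prove that the classical hyperplane-counting neighbors also have a distribution-free rate, with the exact exponent $1/(d^2-d+1)$ in place of $1/d$.

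*Keywords:* affine-invariance; classification procedures; crossing numbers; minimax rates; nearest neighbors; statistical depth functions

## 1. Introduction

We consider binary classification from independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a random pair $(X,Y)$ with values in $\mathbb R^d\times\{0,1\}$, $d\ge2$. Write $\mu$ for the distribution of $X$ and put $\eta(x)=P[Y=1\mid X=x]$. The best classifier is $m_{\rm Bayes}(x)=\mathbb I[\eta(x)>1/2]$, and an empirical classifier $\hat m$ is judged by its excess risk
$$\mathcal E(\hat m)=P[\hat m(X)\ne Y]-P[m_{\rm Bayes}(X)\neq Y].$$
It is *consistent* if $\mathcal E(\hat m)\to0$, and *universally consistent* if this holds for every distribution. We are concerned with classifiers of the form
$$\hat m(x)=\mathbb I\Big[\sum_{i=1}^nW_i(x)Y_i>1/2\Big],\tag{1.1}$$
where the weights lie in $[0,1/k]$, sum to one, and are computed from $x,X_1,\dots,X_n$ without the labels. The prototype is the Euclidean $k$-nearest-neighbor ($k$NN) rule. Stone [17] proved that it is universally consistent when $k\to\infty$ and $k/n\to0$.

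Euclidean neighbors depend on the coordinate system, and two affine-invariant substitutes have been studied. Paindaveine and Van Bever [16] rank the observations by their depth in the sample symmetrized about $x$. They prove consistency when the class densities are almost everywhere continuous. Biau, Devroye, Dujmović and Krzyżak [3] count the data-spanned hyperplanes that separate $x$ from $X_i$. These counts are the lift-interdirections of Oja and Paindaveine [15]; see also Section 11.6 of Devroye, Györfi and Lugosi [8]. Consistency is obtained in [3] when $X$ has a density and $\eta$ is almost surely continuous. Neither paper gives a rate.

Invariance is only part of the motivation in [16]. Its authors attribute the good performance of their classifiers to neighborhoods that take their shape from the data. The standard theory cannot express this advantage, since it measures the regularity of $\eta$ through the balls of a metric chosen in advance; see Györfi *et al.* [11] and Chaudhuri and Dasgupta [4]. Neighborhoods that fully adapt to the data should learn a simple $\eta$, such as the indicator of a polyhedron, at a rate that does not depend on $\mu$ at all. We call this *uniform consistency*. We obtain three results.

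1. No depth function makes the symmetrized classifiers of [16] uniformly consistent. The same holds for $k$NN rules in any fixed norm (Theorem 2.1).
2. There is an affine-invariant nearest-neighbor classifier, with the single tuning parameter $k$, that is both universally and uniformly consistent. It attains the minimax rate without any assumption on $\mu$ (Theorems 3.1 and 3.2). This is our main result.
3. The classifier of [3] is uniformly consistent, at a slower rate whose bias exponent we determine exactly (Theorem 4.1).

The positive results draw on discrete geometry. Graphs with few edges across any hyperplane are due to Chazelle and Welzl [5]. Kaplan, Matoušek and Sharir [14] obtained them from the polynomial partitions of Guth and Katz [10], and our Lemma A.2 adapts their argument. Treating the test point and the training points symmetrically, so that a combinatorial bound becomes a risk bound, is a device of Haussler, Littlestone and Warmuth [12].

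The paper is organized as follows. Section 2 defines the relevant notion of variation and shows what symmetrization loses. Section 3 introduces the proposed classifiers (Section 3.1) and states their consistency properties (Section 3.2). Section 4 treats lift-interdirections, Section 5 gives examples, and Section 6 discusses extensions and limitations. The theorems are proved in the Appendix. Throughout, $c$ and $C$ are positive constants that depend on $d$ only and may change from line to line.

## 2. Uniform consistency and depth-based neighbors

No classifier has a rate of convergence if $\eta$ is unrestricted (Devroye [7]). We therefore first need a measure of the complexity of $\eta$ that involves neither $\mu$ nor a choice of coordinates.

### 2.1. An affine-invariant total variation

For a nonconstant polynomial $p$ on $\mathbb R^d$, let
$$s_p(x,y)=\big|\mathbb I[p(x)>0]-\mathbb I[p(y)>0]\big|$$
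indicate that $p$ separates $x$ from $y$. For a Borel function $g$, define $V(g)$ as the infimum of $\int\deg p\,d\nu(p)$ over the finite Borel measures $\nu$ on nonconstant polynomials such that
$$|g(x)-g(y)|\le\int s_p(x,y)\,d\nu(p)\qquad\text{for all }x,y\in\mathbb R^d.\tag{2.1}$$
If there is no such measure, $V(g)=\infty$. We write $V_\ell(g)$ when only degrees up to $\ell$ are allowed, so that $V\le V_\ell\le V_1$. When these functionals are applied to $\eta$, any version of $\eta$ may be used.

The right-hand side of (2.1) is a pseudo-distance. Thus $V(g)<\infty$ means that $g$ is Lipschitz for *some* pseudo-distance of this type, which the statistician need not know. The functional $V$ is affine-invariant, and on the real line it reduces to total variation. The functional $V_1$ is at most Barron's [2] variation with respect to halfspaces.

A sequence of classifiers is *uniformly consistent* if, for each $v<\infty$, its excess risk tends to zero uniformly over the distributions for which $X$ has a density and $V_1(\eta)\le v$. We choose this weak form because it strengthens the negative result below. The classifiers of Section 3 need no density and allow $V$ in place of $V_1$.

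### 2.2. The cost of symmetrization

Let $D$ be an affine-invariant depth function, and let $P_x^{(n)}$ be the empirical distribution of the $2n$ points $X_i$ and $2x-X_i$. The classifier of [16] takes a majority vote among the $k$ observations with the largest values of $D(X_i,P^{(n)}_x)$, ties included.

Call a classifier *reflection-invariant* if its decision at $x$ is unchanged by each of the following operations:

- translating $x,X_1,\dots,X_n$ by a common vector;
- replacing any one $X_i$ with $2x-X_i$, while keeping its label.

The second operation changes neither $P^{(n)}_x$ nor, by affine-invariance, the depth of the $i$th observation. Hence the classifier of [16] is reflection-invariant for every $D$ and every nonrandom $k$. So are $k$NN rules in a fixed norm and kernel rules with a fixed even kernel and bandwidth.

**Theorem 2.1.** *Let $\varepsilon_n\in(0,1/2)$ tend to zero. There is a bounded, almost everywhere continuous density on $\mathbb R^d$ with the following property. If $X=(X^{(1)},\dots,X^{(d)})$ has this density and $Y=\mathbb I[X^{(1)}X^{(2)}>0]$, then, for every $n$, every reflection-invariant classifier satisfies $\mathcal E(\hat m)\ge\varepsilon_n$.*

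Here the Bayes risk is zero and $V_1(\eta)\le2$. The distribution satisfies the assumptions of the consistency theorem in [16], so that no rate can be added to that theorem, even for this fixed $\eta$. One density defeats all depth functions at once, including those chosen with knowledge of the density and those that may be universally consistent. Unlike in [7], the slowness cannot be blamed on the problem: the classifiers below solve it at a polynomial rate.

## 3. Minimum-crossing $k$NN classifiers

By (2.1), the bias of (1.1) is small if no polynomial of low degree separates many points from their neighbors. We choose the neighbors of all points jointly so as to achieve this.

### 3.1. Definition and basic properties

Fix $1\le k\le n$, and put $X_0=x$ and $N=n+1$. Let $\mathcal W_k$ be the set of symmetric matrices $(W_{ij})_{0\le i,j\le n}$ with zero diagonal, entries in $[0,1/k]$ and row sums equal to one. The *crossing number* of $W\in\mathcal W_k$ is
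$$\operatorname{cr}(W)=\sup_p\ \frac1{N\deg p}\sum_{i,j=0}^nW_{ij}\,s_p(X_i,X_j).\tag{3.1}$$
A finite set can be split in only finitely many ways, so (3.1) is a maximum of finitely many linear functions of $W$. Its minimizers over $\mathcal W_k$ form a nonempty polytope. Let $\hat W$ be the point of this polytope with the smallest Euclidean norm. The *minimum-crossing $k$NN classifier* $\hat m_{\rm MC}$ is (1.1) with $W_i(x)=\hat W_{0i}$.

Invertible affine maps preserve degrees, so $\hat m_{\rm MC}$ is affine-invariant. It is defined for every $x$ and every sample, including samples with repeated points. Since $\hat W$ is unique, permuting $X_0,\dots,X_n$ permutes its rows and columns accordingly.

The classifier is of a nearest-neighbor type in the following sense. By the minimax theorem, there is a least favorable pseudo-distance $\rho^*=\int s_p\,d\nu^*(p)$ such that $\hat W$ minimizes $\sum_{i,j}W_{ij}\rho^*(X_i,X_j)$ over $\mathcal W_k$. Let $\varphi_i$ be Lagrange multipliers for the row sums. By complementary slackness, $\hat W_{0i}=1/k$ when $\rho^*(x,X_i)+\varphi_i$ is below a threshold, and $\hat W_{0i}=0$ when it is above. This is an $x$-outward ordering of the observations, with fractional weights at ties. The corrections $\varphi_i$ prevent any observation from being a neighbor of too many points.

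One may restrict (3.1) to degrees at most $\ell$. For fixed $d$ and $\ell$, the weights then solve a linear program and a convex quadratic program of size polynomial in $n$. Theorem 3.1 holds for this version, with the same proof and with $V_\ell$ in place of $V$.

### 3.2. Consistency results

We can now state the main result, which makes no assumption on the distribution.

**Theorem 3.1.** *Let $(X,Y)$ have an arbitrary distribution and let $1\le k\le n$. The minimum-crossing weights have the following properties.*

*(i) For every Borel function $h\ge0$, $E\big[\sum_{i=1}^nW_i(X)h(X_i)\big]=E[h(X)]$.*

*(ii) With the infimum taken over bounded Borel functions $g$,*
$$\mathcal E(\hat m_{\rm MC})\le\frac1{\sqrt k}+\inf_g\Big\{4E|\eta(X)-g(X)|+C\,V(g)\Big(\frac kn\Big)^{1/d}\Big\}.\tag{3.2}$$

*(iii) If $k\to\infty$ and $k/n\to0$, then $\hat m_{\rm MC}$ is universally consistent, and $\mathcal E(\hat m_{\rm MC})\to0$ uniformly over all distributions with $V(\eta)\le v$, for each $v<\infty$.*

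Part (i) is the first condition of Stone's theorem, which is the condition left open in [16] for depth-based weights. Here it holds with equality and with constant one in every dimension. The next result shows that the rate given by (3.2) cannot be improved by any classifier, even one that is not invariant or not of the form (1.1).

**Theorem 3.2.** *Let $1\le v\le n^{1/d}$, and let $\mathcal P(v)$ be the set of distributions with $V(\eta)\le v$. With $k=\lceil(n/v^d)^{2/(d+2)}\rceil$,*
$$c\Big(\frac{v^d}n\Big)^{1/(d+2)}\le\inf_{\hat m}\sup_{\mathcal P(v)}\mathcal E(\hat m)\le\sup_{\mathcal P(v)}\mathcal E(\hat m_{\rm MC})\le C\Big(\frac{v^d}n\Big)^{1/(d+2)}.$$

The rate $n^{-1/(d+2)}$ is the classical one for Lipschitz functions on a cube [11]. It therefore remains available when the metric is unknown, $\eta$ has jumps, and $\mu$ is singular or heavy-tailed. If $v$ grows with $n$, the classifier is uniformly consistent over $\mathcal P(v)$ as long as $v=o(n^{1/d})$, and no classifier is otherwise.

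## 4. Interdirection-based $k$NN classifiers

Assume that $\mu$ gives mass zero to every hyperplane and that $n\ge d+1$. Let $\rho(x,X_i)$ be the number of hyperplanes through $d$ of the points $X_j$, $j\ne i$, that strictly separate $x$ from $X_i$. Give weight $1/k$ to the observations for which this count is below its $k$th smallest value. Share the remaining weight equally among those that attain this value. Up to the treatment of ties, the resulting classifier $\hat m_{\rm LI}$ is that of [3].

It is observed in [16] that this distance provides more than is needed to define neighbors. The next result shows that it has a property which no symmetrized depth shares.

**Theorem 4.1.** *Put $\gamma=1/(d^2-d+1)$ and let $1\le k\le n$.*

*(i) For every such $\mu$ and every polynomial $p$ of degree one,*
$$E\Big[\sum_{i=1}^nW_i(X)\,s_p(X,X_i)\Big]\le C(k/n)^\gamma.\tag{4.1}$$
*Consequently, $\mathcal E(\hat m_{\rm LI})\le k^{-1/2}+C\,V_1(\eta)(k/n)^\gamma$.*

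*(ii) For all $n\ge n_0(d)$ and all $k\le n$, there are a density and a polynomial $p$ of degree one for which the left-hand side of (4.1) is at least $c(k/n)^\gamma$.*

In particular, if the labels are given by a halfspace, the worst-case error of the 1NN rule, with ties broken at random, is of exact order $n^{-1/(d^2-d+1)}$. In the plane this is $n^{-1/3}$.

The exponent comes from a thin layer of mass $\varepsilon$ around the separating hyperplane. A fraction $\varepsilon^d$ of the hyperplanes is spanned within the layer and can tell its two sides apart. A fraction of order $(k/(\varepsilon n))^{1/(d-1)}$ is crossed in reaching $k$ points along the layer. The two fractions are equal at $\varepsilon=(k/n)^\gamma$, and part (i) says that no distribution is worse.

## 5. Examples

We bound $V(\eta)$ in some familiar models.

*Semialgebraic boundaries.* Suppose that each set $\{\eta>t\}$ is a Boolean combination of sets $\{p>0\}$, depending measurably on $t$, whose degrees sum to at most $v$. Integrating over $t\in[0,1]$ gives $V(\eta)\le v$. In particular, $V_1(\eta)\le1$ for two Gaussian populations with a common covariance matrix. Likewise $V(\eta)\le2$ for any two Gaussian populations, or any two Student populations with the same degrees of freedom.

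*Gaussian mixtures.* Suppose that the populations have $J_0$ and $J_1$ components, indexed by $I_0$ and $I_1$. Then $\eta=\sum_{i\in I_1}\omega_i$, where $\omega_i=e^{q_i}/\sum_je^{q_j}$ and the $q_i$ are quadratic. Let $\sigma$ be the logistic function. Viewing $\eta$ as a function of the vector $q=(q_i)$, we have
$$d\eta=\sum_{i\in I_1,\,j\in I_0}\omega_i\omega_j\,d(q_i-q_j),\qquad\omega_i\omega_j\le\sigma'(q_i-q_j).$$
Integration along the segment from $q(x)$ to $q(y)$ bounds $|\eta(x)-\eta(y)|$ by the sum of the absolute increments of the functions $\sigma(q_i-q_j)$. Hence $V(\eta)\le2J_0J_1$, whatever the weights, means and covariance matrices. These first two examples give $V(\eta)\le10$ in all six simulation setups of [16].

*Lipschitz functions and networks.* If $\mu$ is supported on $[0,1]^d$ and $\eta$ is $L$-Lipschitz there, coordinate hyperplanes give $V_1(\eta)\le dL$. If $\eta(x)=a_0+\sum_ja_j\sigma(u_j'x+b_j)$, then $V_1(\eta)\le\sum_{j\ge1}|a_j|$, however large the $u_j$ are.

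## 6. Final comments

The minimum-crossing weights also apply to regression. Any half-open cube can be cut into pieces of diameter less than $a$ by finitely many hyperplanes. Lemma A.2 and identity (A.2) below therefore give $E[\sum_iW_i(X)\mathbb I[\|X_i-X\|>a]]\to0$ when $k/n\to0$. If also $k\to\infty$, all conditions of Stone's theorem [17] hold. The affine-invariant estimator $\sum_iW_i(x)Y_i$ is then $L_q$-consistent whenever $E|Y|^q<\infty$, $q\ge1$.

The bound (3.2) is stable under contamination. If the distribution is mixed with an arbitrary one in proportion $\varepsilon$, taking $g$ to be the uncontaminated regression function adds at most $4\varepsilon$. The weights also adapt to some low-dimensional structure. Suppose that $X=\Phi(T)$ for a polynomial map $\Phi$ of degree $\delta$ on $\mathbb R^{d'}$, $2\le d'<d$. Applying Lemma A.2 to the points $T_i$ replaces $(k/n)^{1/d}$ with $\delta(k/n)^{1/d'}$, although $\Phi$ is unknown.

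Our results have limits. The constants depend on $d$, and the weights are costly to compute. For a known parametric family of boundaries, empirical risk minimization converges faster; the point here is that one label-free choice of neighbors serves all the models of Section 5. It would be useful to find neighbors that are as explicit as lift-interdirections and attain the exponent $1/d$.

## Appendix: Proofs

We begin with five lemmas.

**Lemma A.1.** *Every classifier of the form (1.1) satisfies*
$$\mathcal E(\hat m)\le k^{-1/2}+2E\Big[\sum_iW_i(X)\,|\eta(X_i)-\eta(X)|\Big].$$

**Proof.** By Corollary 6.1 of [8], $\mathcal E(\hat m)\le2E|\sum_iW_i(X)Y_i-\eta(X)|$. Given $X,X_1,\dots,X_n$, the variable $\sum_iW_i(X)(Y_i-\eta(X_i))$ is centered, with variance at most $\frac14\sum_iW_i(X)^2\le1/(4k)$. The triangle inequality yields the result. ∎

The next lemma uses three published results. By a *cell* of a nonzero polynomial $Q$ we mean a connected component of $\{Q\ne0\}$. Let $\Delta\ge1$ be an integer.

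- **(F1)** For every finite $S\subset\mathbb R^d$, there is a nonzero $Q$ of degree at most $\Delta$ each of whose cells contains at most $C|S|/\Delta^d$ points of $S$ (Guth and Katz [10]).
- **(F2)** A nonzero polynomial of degree at most $\Delta$ has at most $6(2\Delta)^d$ cells (Warren's bound; see Lemma 6.2 of [14]).
- **(F3)** If $p$ is nonconstant, $\{p=0\}$ meets at most $C\Delta^{d-1}\deg p$ of these cells. This follows from Theorem 1.1 of Barone and Basu [1] if $2\deg p\le\Delta$, and from (F2) otherwise.

**Lemma A.2.** *For any points $X_0,\dots,X_n$, not necessarily distinct, and any $1\le k\le n$, we have $\operatorname{cr}(\hat W)\le C(k/N)^{1/d}$.*

**Proof.** We first reduce to generic points. For each index set of the form $\{i:p(X_i)>0\}$, fix a nonconstant $p$ of least degree that produces it. After subtracting a small positive constant, $p$ produces the same set and vanishes at no $X_i$. These finitely many polynomials keep their signs under small perturbations of the points. A small perturbation therefore cannot decrease $\operatorname{cr}(W)$ for any $W$. (The same argument shows that the least degrees are upper semicontinuous in the points, so that $\hat W$ is measurable.) We may thus assume that the points are distinct and that, for each $\Delta$, a nonzero polynomial of degree at most $\Delta$ vanishes at fewer than $\binom{\Delta+d}d\le(2\Delta)^d$ of them.

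We now divide the points into groups. Let $S$ be the set of points not yet assigned, initially all of them. If $|S|\ge8^dk$, apply (F1) with $\Delta=\lfloor(|S|/k)^{1/d}/8\rfloor\ge1$. For each cell containing more than $k$ points of $S$, make these points a group. Each such group has between $k+1$ and $Ck$ points. By (F2), the number of points left unassigned is at most
$$(2\Delta)^d+6k(2\Delta)^d\le7\cdot4^{-d}|S|\le|S|/2.$$
Say that $p$ *splits* a group if it separates two of its points. Since cells are connected, $p$ then vanishes somewhere in the corresponding cell. By (F3), the groups formed in this round and split by $p$ have total size at most
$$Ck\Delta^{d-1}\deg p\le Ck^{1/d}|S|^{1-1/d}\deg p.$$

Repeat until fewer than $8^dk$ points remain, and add these to one existing group. If no group has been formed, all $N\ge k+1$ points form a single group. In either case this last group has size at most $Ck\le Ck^{1/d}N^{1-1/d}$. Since $|S|$ is at least halved in each round and $d\ge2$, the groups split by any given $p$ have total size at most $Ck^{1/d}N^{1-1/d}\deg p$.

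Put $W_{ij}=1/(|G|-1)$ when $i\ne j$ belong to the same group $G$, and $W_{ij}=0$ otherwise. Then $W\in\mathcal W_k$, and $\sum_{i,j}W_{ij}s_p(X_i,X_j)$ is at most the total size of the groups split by $p$. Hence $\operatorname{cr}(\hat W)\le\operatorname{cr}(W)\le C(k/N)^{1/d}$. ∎

In the next two lemmas, $z_1,\dots,z_N$ are $N\ge d+2$ points, no $d+1$ of which lie on a hyperplane. Further, $H$ is a hyperplane containing none of them, and $1\le k<N$. Let $\rho(i,j)$ be the number of hyperplanes through $d$ of the other points that separate $z_i$ from $z_j$. Let $r_i$ be the $k$th smallest of the numbers $\rho(i,j)$, $j\ne i$. Call $i$ *exposed* if there is an index $j(i)$ such that $H$ separates $z_i$ from $z_{j(i)}$ and $\rho(i,j(i))\le r_i$.

**Lemma A.3.** *For $r\ge0$, at most $C(1+r^{1/d})$ exposed indices satisfy $r_i\le r$.*

**Proof.** Write $H=\{h=0\}$ with $h$ affine. By symmetry, it suffices to bound the size $b$ of the set $A$ of such indices with $h(z_i)>0$. Put $t=d(d+1)+1$ and assume that $b\ge t$.

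Take $T\subset A$ with $|T|=t$. The convex hull of $\{z_i:i\in T\}$ is a full-dimensional polytope, and each of its facets contains exactly $d$ of these points. The affine functions that are nonnegative on this polytope form a cone of dimension $d+1$, generated by the functions that define the facets. By Carathéodory's theorem, $h$ is a nonnegative combination of at most $d+1$ such functions $f_l$.

The corresponding facets contain at most $d(d+1)$ of the points. Hence some $i\in T$ has $f_l(z_i)>0$ for all $l$. Since $h(z_{j(i)})<0$, we have $f_l(z_{j(i)})<0$ for some $l$. Thus $T$ contains an index $i$ and $d$ further indices whose hyperplane separates $z_i$ from $z_{j(i)}$.

For each $i\in A$, at most $r$ sets of $d$ indices have this property. Counting the sets $T$ gives
$$\binom bt\le b\,r\binom{b-d-1}{t-d-1}.$$
The ratio of the two binomial coefficients is at least $(b/t)^{d+1}$, so $b^d\le t^{d+1}r$. ∎

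The following proof combines the vertex-counting argument of [5] with the sampling method of Clarkson and Shor [6]. It uses the *zone theorem* (Edelsbrunner, Seidel and Sharir [9]): in an arrangement of $t$ hyperplanes in $\mathbb R^d$, the cells that meet a further hyperplane have at most $Ct^{d-1}$ vertices in total.

**Lemma A.4.** *Put $M=\binom Nd$ and $r_0=2dM/N$. For $r\ge r_0$, at most $Ck(M/r)^{d-1}$ exposed indices satisfy $r_i>r$.*

**Proof.** By summing a geometric series, it suffices to prove the bound for the set $A$ of exposed indices with $r<r_i\le2r$. We may assume that $r<M$, since $A$ is empty otherwise. Note that $r\ge2d$, because $M\ge N$.

Perturb the $M$ spanned hyperplanes so that they avoid all the $z_i$, differ from $H$, and form a simple arrangement. That is, any $d$ of them meet in exactly one point, called a vertex, and no $d+1$ meet. Take the perturbation so small that each $z_i$ stays on the same side of every hyperplane that did not contain it. Let $\delta(x,y)$ count the perturbed hyperplanes that meet the closed segment $[x,y]$. Then $\delta$ satisfies the triangle inequality. Each $z_i$ lay on $dM/N$ hyperplanes, so
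$$\rho(i,j)\le\delta(z_i,z_j)\le\rho(i,j)+r_0.\tag{A.1}$$

Let $S\subset A$ be maximal subject to $\delta(z_s,z_{s'})>r$ for distinct $s,s'\in S$. Every $i\in A\setminus S$ has $\rho(s,i)\le r<r_s$ for some $s\in S$. For a given $s$, fewer than $k$ indices $i\ne s$ satisfy this. Hence $|A|\le k|S|$. We bound $|S|$ by counting vertices in two ways.

*Each $z_s$ has at least $cr^d$ vertices within $\delta$-distance $r/2$.* Put $q=\lfloor r/(2d)\rfloor\ge1$. Starting from $z_s$, we make $d$ moves. Before move $l$, the current point lies on exactly $l-1$ hyperplanes. Take a generic line through it within their intersection (within $\mathbb R^d$ if $l=1$). The other $M-l+1\ge q$ hyperplanes cut this line at distinct points. At least $q$ of these points can be reached while meeting at most $q$ new hyperplanes, and we move to any one of them.

This produces at least $q^d$ different ordered $d$-tuples of hyperplanes, hence at least $q^d/d!$ vertices. Each is joined to $z_s$ by a path meeting at most $dq\le r/2$ hyperplanes. A hyperplane that misses the path also misses the segment between its ends, which proves the claim.

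*At most $Cr^d(M/r)^{d-1}$ vertices lie within $\delta$-distance $4r$ of $H$.* Let $u$ be such a vertex, and take $y\in H$ with $\delta(u,y)\le4r$. Keep each hyperplane independently with probability $\theta=1/(4r)$. With probability at least $\theta^d(1-\theta)^{4r}\ge\theta^d/4$, the $d$ hyperplanes through $u$ are kept and all others meeting $[u,y]$ are discarded.

On this event, move $y$ slightly within $H$ into an open cell of the retained arrangement. Then $u$ is a vertex of that cell. The number of retained hyperplanes is binomial, so the zone theorem bounds the expected number of vertices of cells meeting $H$ by $C(1+\theta M)^{d-1}\le C(M/r)^{d-1}$. Dividing by $\theta^d/4$ proves the claim.

Finally, each $s\in S$ is exposed, so by (A.1) the point $z_s$ is within $\delta$-distance $2r+r_0\le3r$ of $H$. The vertices in the first claim are therefore counted in the second. They are distinct for different $s$, by the definition of $S$. Thus $|S|\le C(M/r)^{d-1}$. ∎

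**Lemma A.5.** *Let $U$ be an open ball and $K$ a compact set in $\mathbb R^d$. There is $c'=c'(U,K)>0$ such that, for all $x,y\in K$, the hyperplane through $d$ independent uniform points of $U$ strictly separates $x$ from $y$ with probability at least $c'\|x-y\|$.*

**Proof.** Fix $x_0\in K$ and a unit vector $e_0$. Since $d\ge2$, some hyperplane through $x_0$ meets $U$ and is not parallel to $e_0$. Choose $d$ affinely independent points of $U$ on it. For $(x,e)$ near $(x_0,e_0)$ and $(u_1,\dots,u_d)$ near these points, the hyperplane through $u_1,\dots,u_d$ meets the line $x+\mathbb Re$ at a point $x+\tau e$. The function $\tau$ is continuous and vanishes at the initial configuration.

Translating all the $u_l$ by $te$ increases $\tau$ by $t$. Fubini's theorem in the direction of this translation gives $c'',t_0>0$ such that the hyperplane crosses the open segment $(x,x+te)$ with probability at least $c''t$, for all $t\le t_0$ and all $(x,e)$ near $(x_0,e_0)$. By compactness, $c''$ and $t_0$ may be taken the same for all $x\in K$ and all unit vectors $e$. The probability is nondecreasing in $t$ and $K$ is bounded, so the result follows. ∎

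**Proof of Theorem 2.1.** Let $\pi_1\ge\pi_2\ge\dots>0$ sum to one; they are specified below. Choose $L_j>0$ with $L_{j-1}/L_j\le\pi_j/d$ for $j\ge2$, and put
$$B_j=[-L_j^{d-1},L_j^{d-1}]\times[-1/L_j,1/L_j]^{d-1}.$$
Each box has volume $2^d$. The density $f=2^{-d}\sum_j\pi_j\mathbb I[B_j]$ is therefore bounded, and it is continuous off the boundaries of the boxes. We generate each point by drawing a level $j$ with probability $\pi_j$, and then a uniform point of $B_j$.

Condition on all the levels. Suppose that $X$ has level $j$ and that no $X_i$ has level $j$. Write $X=(a,b)$ and $X_i=(a_i,b_i)$, with first components in $\mathbb R$ and second components in $\mathbb R^{d-1}$. Let $T$ reflect through $X$ all observations of level below $j$, and then translate all points by $(-2a,0)$. Explicitly,
$$(a,b)\mapsto(-a,b),\qquad(a_i,b_i)\mapsto\begin{cases}(a_i-2a,\ b_i)&\text{if }X_i\text{ has level above }j,\\(-a_i,\ 2b-b_i)&\text{if }X_i\text{ has level below }j.\end{cases}$$
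This is a linear involution of $(\mathbb R^d)^{n+1}$, so it preserves Lebesgue measure. It keeps $X$ in $B_j$ and, almost surely, changes its label.

We check that $T$ rarely changes the box or the label of an observation. If $X_i$ has level $l>j$, then $a_i-2a$ leaves its range, or differs in sign from $a_i$, with probability at most
$$2(L_j/L_l)^{d-1}\le2\pi_{j+1}/d\le\pi_j.$$
Now let $X_i$ have level $l<j$. Each coordinate of $2b-b_i$ leaves its range with probability at most $L_l/L_j$. Its first coordinate differs in sign from that of $-b_i$ with probability at most $L_l/L_j$. The total is at most $dL_l/L_j\le\pi_j$. Outside these events, the first two coordinates of $X_i$ both change sign, so its label is unchanged.

Let $G$ be the set of configurations in the product of the prescribed boxes whose image under $T$ lies in the same product and has the same training labels. Then $T(G)=G$, and $G$ has conditional probability at least $1-n\pi_j$. A reflection-invariant classifier makes the same decision at a configuration in $G$ and at its image, whereas the correct decisions differ. It therefore errs on half of $G$. Averaging over the levels gives
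$$\mathcal E(\hat m)\ge\frac12\sum_j\pi_j(1-\pi_j)^n(1-n\pi_j)_+\ge\frac12\sum_j\pi_j(1-2n\pi_j)_+.$$

It remains to choose the $\pi_j$. Take $\delta>0$ such that $\varepsilon_n\le(1-\delta)/2$ for all $n$. Take $0=n_0<n_1<\cdots$ such that $\varepsilon_n\le(1-\delta)2^{-l}$ whenever $n>n_{l-1}$. For $l=1,2,\dots$, split the mass $2^{-l}$ into equal parts that are at most $\delta/(2n_l)$ and no larger than the preceding parts. List all these parts as $\pi_1,\pi_2,\dots$. For $n_{l-1}<n\le n_l$, the last display is at least
$$\tfrac12(1-\delta)\sum_{l'\ge l}2^{-l'}=(1-\delta)2^{-l}\ge\varepsilon_n.\qquad∎$$

**Proof of Theorem 3.1.** Put $X_0=X$. The points $X_0,\dots,X_n$ are exchangeable and $\hat W$ is permutation-equivariant. Hence, for every Borel function $F\ge0$,
$$E\Big[\sum_{i=1}^nW_i(X)F(X,X_i)\Big]=\frac1N\,E\Big[\sum_{i,j=0}^n\hat W_{ji}F(X_j,X_i)\Big].\tag{A.2}$$
The columns of $\hat W$ sum to one, so the choice $F(x,y)=h(y)$ gives (i).

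Next let $V(g)<\infty$ and take $F(x,y)=|g(x)-g(y)|$. By (2.1), (3.1) and Lemma A.2, the right-hand side of (A.2) is at most $V(g)E[\operatorname{cr}(\hat W)]\le CV(g)(k/n)^{1/d}$. Now
$$|\eta(X_i)-\eta(X)|\le|\eta-g|(X_i)+|g(X_i)-g(X)|+|\eta-g|(X).$$
Applying (i) to the first term on the right gives
$$E\Big[\sum_iW_i(X)|\eta(X_i)-\eta(X)|\Big]\le2E|\eta(X)-g(X)|+CV(g)(k/n)^{1/d},$$
and Lemma A.1 yields (ii).

The uniform statement in (iii) follows on taking $g=\eta$. Finite linear combinations of indicators of boxes are dense in $L_1(\mu)$ and have finite $V_1$. The infimum in (3.2) therefore tends to zero for every distribution, which gives universal consistency. ∎

**Proof of Theorem 3.2.** The stated $k$ lies between $1$ and $n$, and the upper bound is (3.2) with $g=\eta$.

For the lower bound we use Assouad's hypercube argument. Put $q=\lceil(nv^2)^{1/(d+2)}\rceil$ and $h=v/(2dq)$. Since $n\ge v^d$, we have $q\ge v$, and hence $h\le1/4$. Let $\mu$ be uniform on the grid $\Gamma=\{1,\dots,q\}^d$. For each $\sigma\in\{-1,1\}^\Gamma$, tensor-product interpolation gives a polynomial $p_\sigma$ of degree at most $dq$ that equals $\sigma$ on $\Gamma$. The function
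$$\eta_\sigma=\tfrac12-h+2h\,\mathbb I[p_\sigma>0]$$
has $V(\eta_\sigma)\le2hdq=v$.

If $\sigma$ and $\sigma'$ differ at one grid point, the Kullback–Leibler divergence between the two training distributions is at most
$$\frac n{q^d}\cdot\frac{4h^2}{1/4-h^2}\le\frac{64}3\cdot\frac{nv^2}{4d^2q^{d+2}}\le\frac43.$$
By Pinsker's inequality, their total variation distance is at most $\sqrt{2/3}$. On average over $\sigma$, any classifier therefore disagrees with the Bayes rule at each grid point with probability at least $(1-\sqrt{2/3})/2$. Each disagreement costs $2hq^{-d}$. The average excess risk is thus at least $(1-\sqrt{2/3})h\ge c(v^d/n)^{1/(d+2)}$. ∎

**Proof of Theorem 4.1.** (i) Almost surely, the $N=n+1$ points $X,X_1,\dots,X_n$ and the hyperplane $H=\{p=0\}$ satisfy the assumptions of Lemmas A.3 and A.4. Put $\varepsilon=(k/N)^\gamma$ and $r=2d\varepsilon^dM$. Since $d\gamma\le1$, we have $\varepsilon^d\ge1/N$, and hence $r\ge r_0$. By the two lemmas, the number of exposed indices is at most
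$$C(1+r^{1/d})+Ck(M/r)^{d-1}\le C\varepsilon N+Ck\varepsilon^{-d(d-1)}\le C\varepsilon N.$$
By exchangeability, $X$ is exposed with probability at most $C\varepsilon$. The sum in (4.1) is at most one, and it vanishes unless $X$ is exposed. This proves (4.1). The risk bound follows from (2.1), Fubini's theorem and Lemma A.1.

(ii) Let $\kappa\in(0,1/4]$ be a constant, depending on $d$ only, that is fixed below. Put $\varepsilon=\kappa(k/n)^\gamma$ and $w=\varepsilon^d$, so that
$$n\varepsilon w^{d-1}=\kappa^{1/\gamma}k.\tag{A.3}$$
Let $\Lambda=[0,1]^{d-1}\times[-w,w]$, and let $U$ be the open unit ball centered at $(0,\dots,0,4)$. Let $\mu$ be the mixture of the uniform distributions on $\Lambda$ and $U$ with weights $\varepsilon$ and $1-\varepsilon$. Take $p$ to be the last coordinate, and call the other coordinates horizontal.

Let $A$ be the event that $X$ and $X_1$ lie in $\Lambda$, are separated by $p$, and have horizontal parts within distance $w$. Then $P[A]\ge c\varepsilon^2w^{d-1}$. Given $A$, we have $\|X-X_1\|\le3w$, and the density of $X$ is at most $C$ times the uniform density on $\Lambda$. Write $\bar\rho_i=\rho(X,X_i)/\binom{n-1}d$. We bound the conditional probabilities, given $A$, of three unfavorable events.

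*First, $\bar\rho_1$ is rarely large.* Consider the hyperplane through $d$ given points among $X_2,\dots,X_n$. All $d$ points lie in $\Lambda$ with probability $\varepsilon^d=w$. Otherwise the hyperplane meets $U$. To separate $X$ from $X_1$ it must also meet $\Lambda$, which forces the horizontal part of its unit normal to have length at least $c$. The fraction of $\Lambda$ within distance $3w$ of such a hyperplane is at most $Cw$. Hence $E[\bar\rho_1\mid A]\le C_1w$ for some $C_1=C_1(d)$, and
$$P[\bar\rho_1>6C_1w\mid A]\le1/6.$$

*Second, distant observations have large counts.* By Lemma A.5, there is $L=L(d)$ such that any two points of $\Lambda\cup U$ at distance at least $Lw$ are separated by the hyperplane through $d$ independent points from $\mu$ with probability at least $25C_1w$. Fix $i\ge2$ and condition on $X,X_1,X_i$, with $\|X-X_i\|\ge Lw$.

Among the hyperplanes spanned by the other $n-2$ observations, the proportion that separate $X$ from $X_i$ is a $U$-statistic of order $d$ with mean at least $25C_1w$. Such a statistic obeys the Chernoff bounds for an average of $\lfloor(n-2)/d\rfloor$ independent copies of its kernel (Hoeffding [13], Section 5). It therefore falls below half its mean with probability at most $e^{-cnw}$.

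For large $n$ we have $\binom{n-2}d\ge\frac12\binom{n-1}d$. Also $nw\ge\kappa^dn^{1/3}$, because $d\gamma\le2/3$. By the union bound, for $n\ge n_0$ the conditional probability that some $i\ge2$ has both $\|X-X_i\|\ge Lw$ and $\bar\rho_i\le6C_1w$ is at most $1/6$.

*Third, few observations are close.* Fix $\kappa$ so small that $L\kappa^d\le2$ and $(2L)^{d-1}\kappa^{1/\gamma}\le1/6$. This is possible because $L$ does not depend on $\kappa$. No point of $U$ is then within distance $Lw$ of $X$. By (A.3), the expected number of $i\ge2$ with $\|X-X_i\|<Lw$ is at most $n\varepsilon(2Lw)^{d-1}\le k/6$. There are thus $k$ or more such indices with conditional probability at most $1/6$.

Outside these three events, at most $k$ indices $i$, including $i=1$, satisfy $\bar\rho_i\le\bar\rho_1$. In that case $W_1(X)=1/k$. By symmetry and (A.3),
$$E\Big[\sum_iW_i(X)s_p(X,X_i)\Big]\ge\frac n{2k}P[A]\ge c\kappa^{1/\gamma}\varepsilon\ge c(k/n)^\gamma.\qquad∎$$
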